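# The Limits of Sharpening by Denoising in Two-Dimensional Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract**—Perrone and Favaro explained the success of total variation blind deconvolution through its first step. Started at the no-blur solution, the algorithm denoises the blurry signal. For a 1D step and a three-tap blur the result can be made sharp, unless the blur lies in a degenerate region of measure zero. We determine how much of this survives in two dimensions, for every image prior. Our images are noise-free, nearly circular regions of the plane whose radius tends to infinity. The data term is unfiltered least squares, a bounded shift of the output is allowed, and the prior and its weight may depend on the radius but not otherwise on the input. In this setting every MAP or posterior-mean denoiser fails to return the sharp image for at least a quarter of the blurs on any three non-collinear taps, and for a fraction tending to one of the $n\times n$ blurs. Among blurs of radius $w$ whose projections have unique medians, its worst-case edge displacement is at least $w/2$. Total variation attains both constants. A prior that improves on total variation for even one such blur has worst-case displacement at least $w$ on two-tap blurs. The results concern the first iteration only.

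---

In blind deconvolution one observes a blurry image and must estimate both the scene and the blur. The total variation (TV) algorithm of Chan and Wong [2] often succeeds, although its energy prefers the no-blur solution to the true one [3]. Perrone and Favaro [1] traced this success to the first iteration. When the initial kernel is a Dirac delta, the image step is a denoising problem. For a blurred 1D step, denoising can return the sharp step with reduced contrast, and an unnormalized kernel step can then recover the blur.

They proved this for three-tap kernels and called the exceptional kernels the *degenerate region*. It consists of two segments in the triangle of weights. They offered the step as a model of an image edge, and suggested that larger blurs and richer signals can be treated one step at a time.

We show that two dimensions bring a new obstruction. TV denoising does sharpen the edges of a large disc, but edges of different orientations need not agree on the shift. For example, take three equal taps at the vertices of a triangle. Each edge moves to the tap whose projection on its normal lies in the middle. This tap changes with the orientation, so the output is a sharp image of the wrong shape.

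Our main result is that changing the prior does not remove the obstruction. We consider any prior, convex or not, local or not, that is fixed once the radius of the object is given. On large, nearly circular objects, its denoiser must place edges at quantiles of the projected blur, with quantile levels that do not depend on the blur. From this rule we derive the smallest possible degenerate region for three non-collinear taps, which has relative area $1/4$. We also derive the smallest possible worst-case displacement for blurs with unique medians, which is half the blur radius. TV is optimal in both respects.

## 1 Blur Model and Priors

Images are functions in $L^2(\mathbb R^2)$, and $B_r$ is the closed disc of radius $r$ about the origin. Fix $w>0$. A *kernel* $k$ is a probability measure on $B_w$, and $Y$ denotes a random vector with law $k$. The blurry image is

$$f(x)=(k*u_0)(x)=\mathbb E\,u_0(x-Y).$$

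If $k$ has finite support, we call its support points *taps*. At the no-blur kernel $\delta$, the image step of alternating minimization is

$$Tf\in\arg\min_u\ \tfrac12\|u-f\|_2^2+\lambda J(u).\tag{1}$$

Here $\lambda>0$, and $J$ is any function with values in $(-\infty,\infty]$ that is not identically $\infty$. We assume only that minimizers exist for the inputs considered. The choice in [1] is the isotropic total variation $J(u)=\int|Du|$.

Our lower bounds use one property of (1): there is a real function $W$ such that

$$W(f')\ge W(f)+\langle f'-f,\,Tf\rangle\quad\text{for all inputs }f,f'.\tag{2}$$

To see this, let $W(f)=\max_u\{\langle f,u\rangle-\frac12\|u\|_2^2-\lambda J(u)\}$, and use $Tf$ as a competitor for $f'$.

Property (2) also holds for the posterior mean under any prior probability $\Pi$ and a Gaussian noise model. It then follows from Jensen's inequality, with

$$W(f)=\sigma^2\log\int\exp\Big(\frac{\langle f,u\rangle-\frac12\|u\|_2^2}{\sigma^2}\Big)\,d\Pi(u).$$

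We call any map that satisfies (2) a *denoiser*.

## 2 Prior work

Levin et al. [3] showed that common gradient priors favor the no-blur solution. Later work identified energies that favor the sharp one. Wipf and Zhang [4] obtained them from variational Bayes, Cho and Lee [5] from strongly sparse priors, and Jin, Roth and Favaro [6] from a different normalization of the kernel. These works compare energies of candidate solutions. We study the first iterate, as do Perrone and Favaro [1], whose 1D analysis is the closest to ours. We know of no earlier lower bound on that iterate that holds for all priors.

Choksi and van Gennip [7] gave conditions for TV recovery of blurred 1D bar codes. In two dimensions we rely on the explicit solution for a disc [8] and on the level-set description of TV denoising [9], [10].

Property (2) is cyclic monotonicity [11]. Its validity for nonconvex penalties and for posterior means is known [12], [13]. Using it to restrict a decision rule is a standard idea in mechanism design [14]. Our proof also steers a sequence of inputs with a quadratic potential, in the manner of Blackwell [15].

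The geometry that appears is known from voting theory. The smallest disc meeting all median lines of a distribution is its *yolk* [16], [17]. It is classical that the yolk is a point only under strong symmetry conditions [18], and that for three voters it is the incircle. We prove the facts about it that we need and claim no priority for them. Our contribution is that this disc governs sharpening by denoising.

## 3 Problem Formulation

### 3.1 Test Images and Distortion

For a function $h$ on the unit circle, let

$$\Omega_R[h]=\{r\theta:\ |\theta|=1,\ 0\le r\le R+h(\theta)\},\qquad \ell_y(\theta)=y\cdot\theta.$$

A *test image of order $M$* is $u_0=c\,1_{\Omega_R[h]}$, where $h$ is smooth, $|h|,|h'|\le M$, and $|c-1|\le M/R$. These images have one long edge that takes every orientation. They have no corners or thin parts.

If $h$ is bounded and Lipschitz and $y$ is bounded, then for large $R$

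$$\Omega_R[h+\ell_y-C/R]\ \subset\ \Omega_R[h]+y\ \subset\ \Omega_R[h+\ell_y+C/R],\tag{3}$$

where $C$ depends only on these bounds. Indeed, for bounded $t$ the point $(R+t)\theta-y$ has norm $R+t-y\cdot\theta+O(1/R)$ and direction $\theta+O(1/R)$.

As in [1], we accept an output that is scaled and shifted. Fix any bound $S\ge2w$ on the shift. We call $u$ a *$(d,\varepsilon)$-copy* of $u_0$ if there are $A>0$ and $s\in B_S$ such that, almost everywhere,

$$1_{\Omega_R[h+\ell_s-d-\varepsilon]}-\varepsilon\ \le\ u/A\ \le\ 1_{\Omega_R[h+\ell_s+d+\varepsilon]}+\varepsilon.\tag{4}$$

Thus the transition of $u$ is confined to a band of half-width about $d$ around the shifted true edge.

Let $T=(T_R)$ be a family of denoisers. The prior and its weight may depend on $R$ in any way. The *distortion* $D_T(k)$ is the least $d\ge0$ with the following property: for all $\varepsilon>0$ and $M$, and all sufficiently large $R$, the image $T_R(k*u_0)$ is a $(d,\varepsilon)$-copy of $u_0$ for every test image of order $M$. The slack $\varepsilon$ ensures that the infimum is attained. If no such $d$ exists, we set $D_T(k)=\infty$.

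The *degenerate region* of $T$ is $\{k:D_T(k)>0\}$. For comparison, returning the blurry image unchanged gives distortion at most $w$.

### 3.2 Medians of a Kernel

Write

$$F_k(\theta,t)=\mathbb P(Y\cdot\theta\le t),\qquad F_k^-(\theta,t)=\mathbb P(Y\cdot\theta<t).$$

We call $k$ *tie-free* if for each $\theta$ exactly one $t$ satisfies $F_k^-(\theta,t)\le\frac12\le F_k(\theta,t)$. We denote this median by $\mu(\theta)$. The function $\mu$ is odd, bounded by $w$, and $w$-Lipschitz.

A kernel with finitely many taps is tie-free whenever no subset of its weights sums to $\frac12$. Ties therefore have measure zero. They correspond to the degenerate segments of [1] for a long symmetric step.

The lines $\{x:x\cdot\theta=\mu(\theta)\}$ are the *median lines*. The radius of the yolk is

$$\rho(k)=\min_{s\in\mathbb R^2}\ \max_\theta\ |\mu(\theta)-s\cdot\theta|.\tag{5}$$

Taking $s=0$ gives $\rho(k)\le w$, so every minimizer lies in $B_{2w}$.

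## 4 Analysis of Sharpening by Denoising

Section 4.1 computes the distortion of TV. Section 4.2 states the rule that all denoisers obey, and Sections 4.3 and 4.4 derive the lower bounds from it. Section 4.5 returns to the kernel estimated by the algorithm.

### 4.1 Analysis of 2D Total Variation Denoising

By *the TV family* we mean (1) with total variation and

$$\lambda=(1-a_R)R/2,\qquad a_R\to0,\qquad a_R\sqrt R\to\infty.\tag{6}$$

The output then has contrast close to $a_R$. As in [1], sharpness is obtained at the cost of contrast.

**Theorem 4.1.** *Let $k$ be tie-free.*

*(a) The TV family has $D_{\rm TV}(k)=\rho(k)$.*

*(b) Fix $M$, $0<\varepsilon\le\frac14$ and $0\le d<\rho(k)-2\varepsilon$. For large $R$, there is no test image $u_0$ of order $M$ and no $\lambda>0$ for which TV denoising of $k*u_0$ gives a $(d,\varepsilon)$-copy of $u_0$.*

*Proof.* See Section A.1. ∎

Tie-free kernels that lie on a line or are centrally symmetric have $\rho=0$. For them the 1D sharpening effect carries over in the limit, whatever the number of taps. In general we have the following.

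**Proposition 4.2.** *Every tie-free kernel has $\rho(k)\le w/2$. For three non-collinear taps, $\rho=0$ if one weight exceeds $\frac12$. If all three weights are below $\frac12$, then $\rho$ is the inradius of the triangle of taps.*

*Proof.* See Section A.2. ∎

In particular, equal weights on an equilateral triangle inscribed in $B_w$ give $\rho=w/2$.

### 4.2 A Quantile Rule for All Priors

One might hope that a better prior would place each edge at the mean of the projected blur, since the means $\mathbb E Y\cdot\theta$ always fit a single shift. The next theorem excludes this.

**Theorem 4.3.** *For every family of denoisers $T$ there is a function $Q$ from the unit circle to $[0,1]$ with the following property. For every kernel $k$ with $d=D_T(k)<\infty$, there is $s\in B_S$ such that*

$$F_k^-(\theta,\,s\cdot\theta-d)\ \le\ Q(\theta)\ \le\ F_k(\theta,\,s\cdot\theta+d)\qquad\text{for all }\theta.\tag{7}$$

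*Proof.* See Section A.3. ∎

In words, a $Q(\theta)$-quantile of $Y\cdot\theta$ lies within $d$ of $s\cdot\theta$, and one function $Q$ serves all kernels. Informally, $Q(\theta)$ is the rate at which the denoiser trades edge position against contrast. If different kernels required incompatible rates, we could alternate between them and increase $W$ around a closed loop of inputs.

### 4.3 Optimality of Total Variation

**Theorem 4.4.** *Every family of denoisers $T$ satisfies at least one of the following.*

*(i) $D_T(k)\ge\rho(k)=D_{\rm TV}(k)$ for every tie-free kernel $k$.*

*(ii) The supremum of $D_T$ over tie-free two-tap kernels is at least $w$.*

*Consequently,*

$$\min_T\ \sup_{k\ \text{tie-free}}D_T(k)=\frac w2,$$

*and the TV family attains the minimum.*

*Proof.* If $Q\equiv\frac12$, then (7) gives $|\mu(\theta)-s\cdot\theta|\le d$ for all $\theta$, which is (i). Otherwise we use the kernels $m\delta_{-w\theta}+(1-m)\delta_{w\theta}$ with $m\ne\frac12$. We may assume that their distortions are finite.

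Suppose $Q$ is not constant. The circle is connected, so for each $\tau\in(0,1)$ there are $\theta,\theta'$ with $|\theta-\theta'|<\tau$ and $Q(\theta)<Q(\theta')$. Choose $m$ strictly between these values. Then (7) gives

$$s\cdot\theta-d\le-w,\qquad s\cdot\theta'+d\ge w\,\theta\cdot\theta'.$$

Hence $2d\ge2w-(w+S)\tau$, and (ii) follows as $\tau\to0$.

Suppose instead that $Q\equiv q\ne\frac12$, and choose $m$ strictly between $q$ and $\frac12$. Apply (7) at $\theta$ and $-\theta$. If $q>\frac12$ we get $\pm s\cdot\theta+d\ge w$, and if $q<\frac12$ we get $\pm s\cdot\theta-d\le-w$. In both cases $d\ge w$.

The last claim follows from Theorem 4.1 and Proposition 4.2. ∎

TV has distortion zero on all tie-free two-tap kernels. A prior that beats TV on any one tie-free kernel is, in the worst case over two-tap kernels, no better than doing nothing.

### 4.4 Existence of Sharp Image Solutions

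We now bound the size of the degenerate region. Fractions refer to the uniform measure on the simplex of weights.

**Theorem 4.5.** *Let $T$ be any family of denoisers.*

*(a) Fix three non-collinear taps. The weights for which $D_T=0$ are contained in a set of relative area at most $3/4$. For the TV family they have relative area exactly $3/4$.*

*(b) Fix an $n\times n$ square grid of taps in $B_w$. The weights for which $D_T=0$ are contained in a set of relative volume at most $p_n$. Here $p_n$ depends only on $n$, and $p_n\to0$.*

*Proof.* See Section A.4. ∎

For three collinear taps, the degenerate region of TV has area zero. Once a tap leaves the line, it fills the middle quarter of the triangle of weights. Another prior cannot make it smaller.

### 4.5 Analysis of the PAM Algorithm

Projected alternating minimization (PAM) [1] follows the denoising step with a kernel step. Given the denoised image $\hat u$, it minimizes $\|\kappa*\hat u-f\|_2$ over real weights $\kappa$ on a finite window $\Lambda\ni0$. It then sets negative weights to zero and normalizes the sum to one.

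**Theorem 4.6.** *Let $k$ be tie-free with finitely many taps, let $f=k*1_{B_R}$, and let $\hat u$ be given by the TV family. Fix $\Lambda$ and let $R\to\infty$.*

*(a) Suppose $\rho(k)=0$, so that $\mu=\ell_s$ for some $s$. If $\Lambda\supset\operatorname{supp}k-s$, then the first PAM kernel converges to the translate of $k$ by $-s$.*

*(b) Suppose $\rho(k)>0$. Then no sequence of scalar multiples of the least-squares kernels accumulates at a translate of $k$. If $\Lambda$ is a translate of $\operatorname{supp}k$, the same is true of the first PAM kernel.*

*Proof.* See Section A.5. ∎

Thus, under (6) and with the exact support supplied in its best position, one iteration recovers the blur in the limit if and only if all median lines pass through one point.

### 4.6 Discussion

In [1] the parameter $\lambda$ may depend on the signal and the blur. Theorem 4.1(b) allows the same freedom for TV. The bounds for general priors use one denoiser for each radius, which is also all that the matching TV family needs.

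We do not treat filtered data terms, initial kernels other than $\delta$, or later iterations, any of which may reduce the distortion. Theorem 4.6(b) also leaves open the effect of clipping negative weights in a window larger than the true support.

## 5 Conclusions

We have determined how far the sharpening step of [1] extends to large, nearly circular images with an unfiltered data term. For tie-free blurs, TV places each edge at a median of the projected blur, and the medians need not fit one shift. Every other MAP or posterior-mean denoiser obeys a quantile rule of the same kind. None has a smaller degenerate region on three non-collinear taps, or a smaller worst-case distortion on tie-free blurs. In this setting, an explanation of exact recovery for most large blurs cannot rest on a sharp first iterate.

## Appendix A

Inclusions between level sets are understood up to null sets. We often omit the index $R$.

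### A.1 Proof of Theorem 4.1

We use three standard facts about the TV solution $\hat u$ of (1).

1. It is order preserving in $f$ [10].
2. For $f=c1_{B_r}$ with $c>0$, it equals $(c-2\lambda/r)_+1_{B_r}$ [8].
3. For each $t>0$, the set $E_t=\{\hat u\ge t\}$ minimizes $\Phi(E)=\lambda\operatorname{Per}(E)+\int_E(\hat u-f)$ among sets of finite area. This is [9, Proposition 3], applied to the subgradient $(f-\hat u)/\lambda$.

Let $f=c\,k*1_{\Omega[h]}$ come from a test image of order $M$, and put $L=M+w+2$. Facts 1 and 2 give

$$\Big(c-\frac{2\lambda}{R-L}\Big)_+1_{B_{R-L}}\ \le\ \hat u\ \le\ \Big(c-\frac{2\lambda}{R+L}\Big)_+1_{B_{R+L}}.\tag{8}$$

**Lemma A.1.** *For $0<\varepsilon<1$ there is $\gamma>0$ such that the following holds for large $R$, uniformly over test images of order $M$, $0<\lambda\le R$ and $t>0$.*

*(i) If $t+\lambda/R\ge\frac12-\gamma$, then $E_t\subset\Omega[h+\mu+\varepsilon]$.*

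*(ii) If $t+\lambda/R\le\frac12+\gamma$ and $t\le c-2\lambda/(R-L)$, then $E_t\supset\Omega[h+\mu-\varepsilon]$.*

*Proof.* The probabilities $\mathbb P(Y\cdot\theta\ge\mu(\theta)+\varepsilon/4)$ and $\mathbb P(Y\cdot\theta\le\mu(\theta)-\varepsilon/4)$ are below $\frac12$ and upper semicontinuous in $\theta$. Hence both are at most $\frac12-2\gamma$ for some $\gamma>0$.

By mollification, choose smooth $g^\pm$ with $\varepsilon/2\le\pm(g^\pm-h-\mu)\le\varepsilon$, and with $C^2$ norms bounded in terms of $M,w,\varepsilon$. Put $U^\pm=\Omega[g^\pm]$. By (3),

$$f\le c(\tfrac12-2\gamma)\ \text{ outside }U^+,\qquad f\ge c(\tfrac12+2\gamma)\ \text{ in }U^-.$$

For $g=g^\pm$, consider in polar coordinates the unit field

$$\nu=\frac{r\,e_r-g'\,e_\theta}{\sqrt{r^2+g'^2}}.$$

It is the outer normal on the boundary of $U=\Omega[g]$. On the annulus $|r-R|\le L$ it satisfies $\operatorname{div}\nu=1/R+O(R^{-2})$. Cut it off smoothly outside this annulus, keeping $|\nu|\le1$. Then $\operatorname{Per}(E)\ge\int_E\operatorname{div}\nu$ for all $E$, with equality for $E=U$. Since $\operatorname{Per}(E\cap U)+\operatorname{Per}(E\cup U)\le\operatorname{Per}(E)+\operatorname{Per}(U)$, we obtain

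$$\operatorname{Per}(E)-\operatorname{Per}(E\cap U)\ge\int_{E\setminus U}\operatorname{div}\nu,\qquad
\operatorname{Per}(E\cup U)-\operatorname{Per}(E)\le\int_{U\setminus E}\operatorname{div}\nu.$$

In case (i), the set $E_t\setminus U^+$ lies in the annulus by (8), and $\hat u\ge t$ on it. Therefore

$$0\ge\Phi(E_t)-\Phi(E_t\cap U^+)\ge\int_{E_t\setminus U^+}(\lambda\operatorname{div}\nu+t-f)\ge\big(\gamma-O(1/R)\big)\,|E_t\setminus U^+|.$$

In case (ii), the set $U^-\setminus E_t$ lies in the annulus by (8), and $\hat u<t$ on it. Therefore

$$0\le\Phi(E_t\cup U^-)-\Phi(E_t)\le\int_{U^-\setminus E_t}(\lambda\operatorname{div}\nu+t-f)\le\big(-\gamma+O(1/R)\big)\,|U^-\setminus E_t|.$$

In each case the set is null. ∎

Now assume (6). Both coefficients in (8) equal $a_R+O(1/R)$. For large $R$, part (i) applies to every $t>0$, and part (ii) applies to $t=c-2\lambda/(R-L)$. Thus, with $C$ independent of $\varepsilon$,

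$$(a_R-C/R)\,1_{\Omega[h+\mu-\varepsilon]}\ \le\ \hat u\ \le\ (a_R+C/R)\,1_{\Omega[h+\mu+\varepsilon]}.\tag{9}$$

Taking $A=a_R$ and a minimizer $s$ of (5) shows that $D_{\rm TV}(k)\le\rho(k)$.

It remains to prove (b), which also gives the reverse inequality. If $\lambda>R$, then $\hat u=0$ by (8), and this is not a copy. Otherwise, suppose that $\hat u$ satisfies (4) with $\varepsilon\le\frac14$. Comparison with (8) gives $\frac54A\ge c-2\lambda/(R-L)$. So $t=\frac58A$ satisfies $t+\lambda/R\ge\frac12-O(1/R)$. Since $t<(1-\varepsilon)A$, Lemma A.1(i) yields

$$\Omega[h+\ell_s-d-\varepsilon]\subset E_t\subset\Omega[h+\mu+\varepsilon].$$

Thus $\ell_s-\mu\le d+2\varepsilon$. The left side is odd, so $\rho(k)\le d+2\varepsilon$. ∎

### A.2 Proof of Proposition 4.2

Assume $\rho>0$, and let $s$ minimize (5). By oddness, $s$ also minimizes $\max_\theta(\mu(\theta)-s\cdot\theta)$. The origin lies in the convex hull of the maximizing directions, since otherwise a small move of $s$ would lower the maximum. No two of these directions are opposite. By Carathéodory's theorem, three of them satisfy $\sum\alpha_i\theta_i=0$ with $\alpha_i>0$ and $\sum\alpha_i=1$. Hence $\rho=\sum\alpha_i\mu(\theta_i)$, and the inequalities $x\cdot\theta_i\le\mu(\theta_i)$ define a triangle.

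Each half-plane $H_i=\{x:x\cdot\theta_i\ge\mu(\theta_i)\}$ has mass greater than $\frac12$ after any enlargement. By compactness, any two of them share a point $p_{ij}\in B_w$. A linear functional that is maximal on the triangle at the vertex between sides $i$ and $j$ is a nonnegative combination of $\theta_i$ and $\theta_j$. It is therefore at least as large at $p_{ij}$. It follows that the triangle lies in $B_w$.

The homothety of ratio $-\frac12$ about the centroid maps $B_w$ to a disc of radius $w/2$ that contains the midpoints of the three sides. If $s'$ is its center, then $\mu(\theta_i)\le s'\cdot\theta_i+w/2$. Averaging with the weights $\alpha_i$ gives $\rho\le w/2$.

Now take three non-collinear taps. A tap of weight above $\frac12$ lies on every median line, so then $\rho=0$. If all weights are below $\frac12$, the median is the middle projection. Each median line then passes through a vertex and meets the opposite side, so it meets the incircle. The three side lines are themselves median lines. A disc of radius $r$ that meets all three satisfies $2\,\text{area}\le r\cdot\text{perimeter}$ for the triangle of taps, so $r$ is at least the inradius. ∎

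### A.3 Proof of Theorem 4.3

**Reduction to a finite statement.** Fix kernels $k_1,\dots,k_p$ with finite distortions $d_j$, directions $\theta_1,\dots,\theta_n$, and $0<\gamma<1$. Put

$$P^-_{ji}(s)=F^-_{k_j}(\theta_i,\,s\cdot\theta_i-d_j-\gamma),\qquad P^+_{ji}(s)=F_{k_j}(\theta_i,\,s\cdot\theta_i+d_j+\gamma).$$

It suffices to find $q\in[0,1]^n$ and $s_1,\dots,s_p\in B_S$ with

$$P^-_{ji}(s_j)-\gamma\le q_i\le P^+_{ji}(s_j)+\gamma\qquad\text{for all }i,j.\tag{10}$$

Indeed, a function $Q$ together with one shift per kernel is a point in a product of copies of $[0,1]$ and $B_S$. This product is compact. Each condition in (10) is closed, because $F^-$ is lower and $F$ is upper semicontinuous in $t$. By the finite intersection property, one point satisfies these conditions for all kernels of finite distortion, all directions and all $\gamma$. Letting $\gamma\to0$ gives (7).

Suppose that (10) has no solution. Then:

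$(\ast)$ For each $q\in\mathbb R^n$ there is $j$ such that, for every $s\in B_S$, some $i$ satisfies $q_i>P^+_{ji}(s)+\gamma$ or $q_i<P^-_{ji}(s)-\gamma$.

For $q$ outside $[0,1]^n$, this follows by first clipping $q$ to the cube. A coordinate clipped to $0$ can satisfy only the second inequality, and one clipped to $1$ only the first. Undoing the clipping preserves either.

**A family of inputs.** Set $\varepsilon=\eta=\gamma/10$. Choose smooth functions $0\le b_i\le1$ on the circle, with a common integral $\beta>0$, such that $b_i$ is supported where $(w+S)|\theta-\theta_i|\le\gamma/10$.

A *state* is a triple $\sigma=(j,\xi,z)$ with $1\le j\le p$, $\xi\in\mathbb R^n$, $z\in\mathbb R$ and $|\xi|,|z|\le X$. The constant $X$ is chosen below, independently of $R$. Define

$$h_\xi=\sum_i\xi_ib_i,\qquad g_{j,\xi}=k_j*1_{\Omega[h_\xi]},\qquad f_\sigma=\Big(1+\frac{\beta z}{\pi R}\Big)g_{j,\xi}.$$

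These inputs come from test images of a fixed order. So for large $R$, a positive multiple $v_\sigma$ of $Tf_\sigma$ satisfies the bounds in (4), with $d=d_j$ and some shift $s_\sigma$. All $o(1)$ terms below are uniform over states as $R\to\infty$.

Write $\sigma\to\sigma'$ if

$$\Delta:=\frac{\langle f_{\sigma'}-f_\sigma,\,v_\sigma\rangle}{\beta R}>0.$$

By (2), this implies $W(f_{\sigma'})>W(f_\sigma)$. Expanding gives

$$\Delta=(z'-z)\,\omega+(1+o(1))\frac{\langle g_{j',\xi'}-g_{j,\xi},\,v_\sigma\rangle}{\beta R},\qquad\omega=\frac{\langle g_{j',\xi'},v_\sigma\rangle}{\pi R^2}.\tag{11}$$

By (4), $|\omega-1|\le\varepsilon+o(1)$ and $|v_\sigma|\le1+\varepsilon$. By (3),

$$\|g_{j',\xi'}-g_{j,\xi}\|_1\le\big(4\pi w+\beta\sqrt n\,|\xi'-\xi|+o(1)\big)R.$$

Hence there is $K>0$, depending only on $w,\beta,n$, such that for large $R$

$$z'-z\ge K(1+|\xi'-\xi|)\quad\Longrightarrow\quad\sigma\to\sigma'.\tag{12}$$

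**One move.** Given $q\in\mathbb R^n$, take $j$ from $(\ast)$. We claim that every state $\sigma=(j,\xi,z)$ with $|\xi|,|z|\le X-1$ admits a move $\sigma\to(j,\xi',z')$ with

$$|\xi'-\xi|=\eta,\qquad|z'-z|\le1,\qquad z'-z+q\cdot(\xi'-\xi)\le-\eta\gamma/2.\tag{13}$$

Take $i$ from $(\ast)$ for $s=s_\sigma$, and abbreviate $P^\pm=P^\pm_{ji}(s)$. Let $\xi'=\xi\pm\eta e_i$. Then $g_{j,\xi'}-g_{j,\xi}=\pm k_j*1_Z$, where $Z$ is a thin strip of area $(\eta\beta+o(1))R$.

For $y\in B_w$, every point $(R+t)\theta$ of $Z+y$ satisfies

$$\big|\,t-h_\xi(\theta)-s\cdot\theta-(y-s)\cdot\theta_i\,\big|\le\eta+\gamma/10+o(1)<\gamma-\varepsilon.$$

By (4), we therefore have $v_\sigma\le\varepsilon$ on $Z+y$ if $(y-s)\cdot\theta_i>d_j+\gamma$. Likewise $v_\sigma\ge1-\varepsilon$ there if $(y-s)\cdot\theta_i<-d_j-\gamma$. Averaging over $y$ with respect to $k_j$ gives

$$P^--\varepsilon\ \le\ \frac{\langle k_j*1_Z,\,v_\sigma\rangle}{|Z|}\ \le\ P^++\varepsilon.$$

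If $q_i>P^++\gamma$, choose $\xi'=\xi-\eta e_i$ and $z'=z+\eta(P^++\gamma/2)$. If $q_i<P^--\gamma$, choose $\xi'=\xi+\eta e_i$ and $z'=z-\eta(P^--\gamma/2)$. In both cases (13) holds, and (11) gives

$$\Delta\ge\eta\,(\gamma/2-3\varepsilon-o(1))>0.$$

This proves the claim.

**The contradiction.** Choose an integer $N$ with $N\eta\gamma/2\ge K+3$, and put

$$H(\sigma)=z+\frac{|\xi|^2}{2N^2}.$$

The inequalities $z\ge-K(1+|\xi|)$ and $H\le1$ imply $|\xi|,|z|\le X_0$ for some $X_0$ that depends only on $K$ and $N$. Set $X=X_0+K+N+1$, and fix $R$ large enough for all the estimates above.

Let $\sigma_0=(1,0,0)$, and let $\mathcal P$ be the set of states with $W(f_\sigma)\ge W(f_{\sigma_0})$. This set is closed under moves. No state in it satisfies $\sigma\to\sigma_0$, so (12) gives $z\ge-K(1+|\xi|)$ on $\mathcal P$.

Choose $\sigma^*=(j^*,\xi^*,z^*)\in\mathcal P$ with $H(\sigma^*)<\inf_{\mathcal P}H+1$. Since $H(\sigma_0)=0$, we have $|\xi^*|,|z^*|\le X_0$.

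Put $q=\xi^*/N^2$ and take $j$ from $(\ast)$. By (12), $\sigma^*\to(j,\xi^*,z^*+K)$. From there make $N$ moves satisfying (13), which the choice of $X$ permits. The final state $\sigma=(j,\xi,z)$ lies in $\mathcal P$, and

$$H(\sigma)-H(\sigma^*)=z-z^*+q\cdot(\xi-\xi^*)+\frac{|\xi-\xi^*|^2}{2N^2}\le K-\frac{N\eta\gamma}2+\frac{\eta^2}2\le-2.$$

This contradicts the choice of $\sigma^*$. ∎

### A.4 Proof of Theorem 4.5

If $D_T(k)=0$, Theorem 4.3 gives a point $s$ with

$$F_k^-(\theta,s\cdot\theta)\le Q(\theta)\le F_k(\theta,s\cdot\theta)\qquad\text{for all }\theta.\tag{14}$$

Suppose $s$ is not a tap. The taps are not collinear, so a nonempty open set of lines through $s$ avoids them and splits them into two nonempty groups. Choose such a line with its normal $\theta$ in a fixed countable dense set. Then (14) says that a nonempty proper subset of the weights sums to $Q(\theta)$. This confines the weights to countably many hyperplanes. After discarding this null set, we may assume that $s$ is a tap.

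**(a)** Let the taps be $y_1,y_2,y_3$, with weights $m_1,m_2,m_3$. For each pair $j<l$, with remaining index $i$, fix a direction $\theta$ such that $y_j\cdot\theta<y_i\cdot\theta<y_l\cdot\theta$. Put $\alpha_{jl}=Q(\theta)$ and $\alpha_{lj}=1-Q(\theta)$. In this direction, (14) reads as follows:

- If $s=y_j$, then $m_j\ge\alpha_{jl}$.
- If $s=y_l$, then $m_l\ge\alpha_{lj}$.
- If $s=y_i$, then $m_j\le\alpha_{jl}$ and $m_l\le\alpha_{lj}$.

Let $b_i=\min(\alpha_{ji},\alpha_{li})$. Combining the three directions, $s=y_i$ forces the weights into

$$\Sigma_i=\{m:\ m_i\ge1-b_i,\ m_j\le\alpha_{jl},\ m_l\le\alpha_{lj}\}.$$

This set has relative area at most $b_i^2$. If all $b_i\le\frac12$, the total is at most $\frac34$.

Otherwise, say $b_1=\frac12+t$ with $0<t\le\frac12$. Since $b_i+b_j\le\alpha_{ji}+\alpha_{ij}=1$, we have $b_2,b_3\le\frac12-t$. One of $\alpha_{23},\alpha_{32}$ is at most $\frac12$, say the first. Then $\Sigma_1$ misses the set $\{m_1\ge\frac12-t,\ m_2>\frac12\}$, which has relative area $t^2$. The total is at most

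$$(\tfrac12+t)^2-t^2+2(\tfrac12-t)^2=\tfrac34-t(1-2t)\le\tfrac34.$$

For TV, Theorem 4.1 and Proposition 4.2 identify the set, up to ties, as $\{\max_im_i>\frac12\}$. It has relative area $\frac34$.

**(b)** Draw the weights uniformly. Equivalently, take independent standard exponential variables and divide them by their sum.

We first locate $s$. Let $C_i$ be the total weight of the first $i$ columns. It has mean $i/n$ and variance at most $1/(4n^2)$. If $s$ lies in column $i$, then (14) gives $C_{i-1}\le q\le C_i$, where $q$ is the value of $Q$ in the horizontal direction.

Fix an integer $t\ge1$. Apply Chebyshev's inequality at the indices $\lfloor nq\rfloor-t$ and $\lceil nq\rceil+t$, when they are in range. Since $C_i$ is increasing in $i$, we get $nq-t<i<nq+t+1$ outside an event of probability $1/(2t^2)$. The same argument applies to rows. So outside an event of probability $1/t^2$, the point $s$ belongs to a fixed set of at most $(2t+1)^2$ taps.

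Now fix a tap $s$, with weight $m_s$, and let $N=\lfloor n/2\rfloor$. Choose distinct taps $y_1,\dots,y_{2N}$, with weights $m_1,\dots,m_{2N}$, in a row adjacent to that of $s$.

Rotate the line through $s$ and $y_j$ slightly about $s$, once in each sense. This gives two open half-planes that contain the same taps, except for those on the original line. By (14), each has mass in $[Q(\theta)-m_s,\,Q(\theta)]$, where $\theta$ is its outer normal. Subtracting confines $m_j$ to an interval of length $2m_s$. This interval is determined by $Q$ and the other weights on the line, and the line contains no other chosen tap.

Condition on the sums $m_{2l-1}+m_{2l}$ and on the weights of all taps not chosen. The variables $m_{2l-1}$ are then independent and uniform on $[0,m_{2l-1}+m_{2l}]$. Hence the probability that they all lie in their intervals is at most

$$r_N=\mathbb E\prod_{l=1}^N\min\Big(1,\frac{2X_0}{X_{2l-1}+X_{2l}}\Big),$$

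where the $X_j$ are independent standard exponentials. Given $X_0$, the factors are independent with a common mean below one. So $r_N\to0$ by dominated convergence. We may take

$$p_n=\inf_{t\in\mathbb N,\ t\ge1}\big(t^{-2}+(2t+1)^2\,r_{\lfloor n/2\rfloor}\big),$$

which tends to zero. ∎

### A.5 Proof of Theorem 4.6

Put $v=\hat u/a_R$ and $\chi=1_{\Omega[\mu]}$. By (9), for each $\varepsilon$ and large $R$ we have $\|v-\chi\|_2^2\le C(a_R^{-2}+\varepsilon R)$. With (6), this gives

$$\|v-\chi\|_2=o(\sqrt R).\tag{15}$$

Let $\kappa_R$ minimize $\|\kappa*v-f\|_2$ over weights on $\Lambda$. It is $a_R$ times the least-squares kernel of PAM. It is unique, because distinct translates of a nonzero compactly supported function are linearly independent.

**(a)** Let $k^*$ be the law of $Y-s$, so that $k^**1_{B_R+s}=f$. By (3) and (15), $\|v-1_{B_R+s}\|_2=o(\sqrt R)$. Hence $\|k^**v-f\|_2=o(\sqrt R)$, and minimality gives

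$$\|(\kappa_R-k^*)*v\|_2=o(\sqrt R).$$

Choose an arc of directions on which the numbers $y\cdot\theta$, $y\in\Lambda$, are uniformly separated. Let $g$ be any weights on $\Lambda$. Along each ray in the arc, $g*1_{B_R}$ is piecewise constant, with uniformly separated jumps of sizes $|g(y)|$. Therefore $\|g*1_{B_R}\|_2\ge c_0\sqrt R\,\|g\|_1$ for some $c_0>0$. Translating and using (15), we get $\|g*v\|_2\ge(c_0-o(1))\sqrt R\,\|g\|_1$.

Thus $\kappa_R\to k^*$. Clipping and normalization preserve this limit.

**(b)** Suppose that $\alpha_R\kappa_R\to k^*$ along a sequence, where $k^*$ is the law of $Y-s$ for some $s$. Then $\|\alpha_R\kappa_R*v-f\|_2=o(R)$. Since $0\in\Lambda$, we also have $\|\kappa_R*v-f\|_2\le\|v-f\|_2=O(\sqrt R)$. As $\|f\|_2$ is of order $R$, it follows that $\alpha_R\to1$. So $\kappa_R\to k^*$.

The normal equations give

$$\langle\kappa_R*v-f,\ (k^*-\delta)*v\rangle=0.$$

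Both factors have norm $O(\sqrt R)$, so by (15) replacing $v$ with $\chi$ changes the product by $o(R)$. Replacing $\kappa_R$ with $k^*$ then changes it by at most $\|\kappa_R-k^*\|_1\,\|(k^*-\delta)*\chi\|_1=o(R)$. Hence

$$\langle k^**\chi-f,\ k^**\chi-\chi\rangle=o(R).$$

For each $\theta$, put $e=\mu(\theta)-s\cdot\theta$ and

$$G_0(t)=\mathbb P(Y\cdot\theta>t),\qquad G_1(t)=G_0(t-e),\qquad G_2(t)=1_{\{t<\mu(\theta)\}}.$$

In the coordinates $(R+t)\theta$, (3) and dominated convergence give

$$\int\langle G_1-G_0,\ G_1-G_2\rangle_{L^2(\mathbb R)}\,d\theta=0.$$

Twice the integrand equals

$$\|G_1-G_0\|_2^2+\|G_1-G_2\|_2^2-\|G_0-G_2\|_2^2.$$

The function $G_2$ is a pointwise nearest $\{0,1\}$-valued function to $G_0$. Therefore

$$\|G_1-G_2\|_2=\|G_0-1_{\{t<\mu(\theta)-e\}}\|_2\ge\|G_0-G_2\|_2.$$

It follows that $G_1=G_0$, and so $e=0$, for almost every $\theta$. By continuity $\mu=\ell_s$, which contradicts $\rho(k)>0$.

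Finally, let $\Lambda$ be a translate of $\operatorname{supp}k$. The only translate of $k$ supported on $\Lambda$ has all its weights there positive. A PAM kernel close to it has had no weight clipped, so it is a scalar multiple of $\kappa_R$. The first claim of (b) then applies. ∎
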